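# Critical Depth Six for Learning Addition in Deep Linear Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-clock account of grokking analyzes a deep linear network with cross-entropy and weight decay, but runs its addition experiments on a ReLU network. We ask whether the linear model can itself learn to add, and how deep it must be. It cannot learn modular addition at any depth. For ordinary addition of two one-hot numbers below $n$, every depth represents the rule, yet the global minimizers differ sharply. At depth $L\ge6$, the number of random examples needed to put probability tending to one on the correct sum has exponent exactly $(L+3)/(L-1)$. At depth $L\le5$, it is at least $n^{2-o(1)}$. The lower bounds hold for every weight decay that is not stretched-exponentially small. The upper bound rests on geometric decay of the singular-value tail at every minimizer. The lower bounds rest on a rigidity theorem: a linear classifier with unit margin on almost all of the addition table has Frobenius norm at least $n^{3-o(1)}$.

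**Significance Statement:** Extra linear layers do not enlarge the set of functions a network computes. They do change which function weight decay prefers. For addition, we determine where this preference moves from storing examples to using the rule. Six layers is the first depth at which a polynomially small share of the table suffices.

## 1. Introduction

Tan, Gai and Zhang [1] explain grokking through two stopping times. A classifier clock records when the training loss is small. A slower representation clock records when weight decay has simplified the spectrum of the end-to-end map. Their theory concerns a depth-$L$ linear network, where weight decay acts as a Schatten-$2/L$ penalty. Their experiments concern a ReLU network on an addition table.

This leaves a question between the theory and the experiments. Suppose the linear network is given the addition table and its energy is driven to the minimum. Has it learned to add?

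With wrap-around it cannot have. Without wrap-around, a matrix of rank two classifies the whole table, so a bias toward low rank seems ideal. However, that matrix needs singular values of order $n^3$ to reach unit margin. A memorizing matrix has many more singular values, but much smaller ones. Depth decides which of the two is cheaper.

### 1.1 Main Findings and Scope

Take $m=n^{\beta+o(1)}$ random examples and put

$$\beta_L=\frac{L+3}{L-1},\qquad \beta_1=\infty .$$

Theorem 5.1 shows the following for global minimizers.

- If $\beta>\beta_L$ and weight decay is small, test accuracy and the probability assigned to the correct sum both tend to one.
- If $\beta<\min\{2,\beta_L\}$, that probability stays bounded away from one, and the test loss is at least of order $\log n$.
- If $L\le4$, $\beta<2$ and weight decay is small, minimizers fit every example but misclassify a fixed fraction of the table.

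The table has $n^2$ entries, and $\beta_L<2$ exactly when $L\ge6$. Table S1 lists the range of weight decay for each claim.

### 1.2 Related Work

*Grokking and data size.* Grokking was reported in [2]. Liu et al. [3] study ordinary addition with a nonlinear decoder and predict a critical training fraction from an effective theory. The idea that a critical data size arises from competition between the norms of memorizing and generalizing circuits is due to Varma et al. [4]. Mohamadi et al. [5] separate the kernel and feature-learning regimes of quadratic networks on modular addition. We solve the norm competition for linear networks at every depth, with all matrices allowed as competitors.

*Depth and low-rank bias.* The Schatten form of weight decay is known [6], and Garrod et al. [9] study the low-rank softmax solutions favored by depth. Parkinson et al. [10] separate norm-bounded ReLU networks of depths two and three. The closest generalization bounds we know are those of Ledent, Alves and Lei [7, 8] for Schatten balls. Inserting the norm of the addition rule into the linear-network bound of [8] gives the sufficient exponent $(L+7)/(L+1)$. This is already below two for $L\ge6$. Our exponent is strictly smaller at each such depth, and we prove a matching lower bound. The gain comes from using minimality as well as the size of the penalty.

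*Latin squares and self-correction.* Our accuracy bound for modular addition is a short consequence of Bean's theorem on critical sets [11], which the main theorem does not use. The rigidity proof borrows self-correction from property testing [12] and the link between triangle dissections and addition tables from Drápal [13]. The residual iteration in Lemma 2.3 follows the pattern of Gross's golfing scheme [14].

### 1.3 Assumptions, Limitations, and Roadmap

Depth is fixed as $n\to\infty$, and hidden widths are at least $2n$. We study global minimizers and do not prove that gradient descent finds them. For $L\ge5$, the lower bound concerns softmax probability and test loss, not the largest logit. Above the threshold we do not bound the mean test loss, which rare large errors could dominate.

Section 2 fixes the model. Section 3 proves spectral decay. Section 4 compares memorization with the rule. Section 5 states the threshold. All proofs are in the appendices.

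## 2. Preliminaries

This section defines the energy, identifies the task the model can represent, and records two tools.

### 2.1 The Model and Its Energy

Let $a,b\in\{0,\dots,n-1\}$. The input is $(e_a,e_b)\in\mathbb R^{2n}$, and the classes are $c\in\{0,\dots,2n-2\}$. An end-to-end map $A=[U\ V]$ has logits, gaps and loss

$$f_c(a,b)=U_{ca}+V_{cb},\qquad \Gamma_c(A;a,b)=f_{a+b}(a,b)-f_c(a,b),\qquad \ell(A;a,b)=\log\sum_c e^{-\Gamma_c(A;a,b)}.$$

The *margin* of a pair is $\min_{c\ne a+b}\Gamma_c$. For a uniformly random pair, define

$$\mathcal L(A)=\mathbb E\,\ell,\qquad \operatorname{prob}(A)=\mathbb E\,e^{-\ell},\qquad \operatorname{err}(A)=\mathbb P(\text{margin}\le0).$$

Thus $\operatorname{prob}(A)$ is the chance that an answer sampled from the softmax is correct.

The training set consists of $m$ independent uniform draws, with average loss $\widehat{\mathcal L}$. Throughout,

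$$m=n^{\beta+o(1)}\le n^2,\qquad 1<\beta\le2,\qquad r=m/n,\qquad \alpha=m/n^2,\qquad p=2/L.$$

The energy of [1] is

$$\mathcal E_\lambda(A)=\widehat{\mathcal L}(A)+\lambda\Psi(A),\qquad \Psi(A)=\sum_i s_i(A)^p .$$

A *minimizer* means a global minimizer of $\mathcal E_\lambda$. By [6], $L\Psi(A)$ is the minimum of $\sum_i\|W_i\|_F^2$ over factorizations $A=W_L\cdots W_1$. Minimizers are therefore exactly the end-to-end maps of optimal networks with layerwise weight decay.

We use

$$\|A\|_F^p\le\Psi(A)\le(\operatorname{rank}A)^{1-p/2}\|A\|_F^p. \tag{2.1}$$

We also use Rotfel'd's inequality $\Psi(A+B)\le\Psi(A)+\Psi(B)$ for $p\le1$ [15]. For $p=2$ it holds with a factor two.

Constants $C$ may depend on $L$ and $\beta$, and $n$ is always large. "With high probability" means with probability tending to one.

### 2.2 Modular and Ordinary Addition

**Proposition 2.1 (Modular addition is out of reach).** *With $n$ classes and labels $(a+b)\bmod n$, every linear classifier has $\mathcal L\ge\log n$ and $\operatorname{err}\ge\lfloor n^2/4\rfloor/n^2$. Each bound is attained.*

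*Proof.* See Appendix B.1.

For ordinary addition, let $R$ be the matrix with $U_{ca}=V_{ca}=2ca-c^2/2$. This is the nearest-center classifier on the line. It satisfies

$$\Gamma_c(R;a,b)=(c-a-b)^2,\qquad \operatorname{rank}R\le2,\qquad \Psi(R)\le Cn^{3p}. \tag{2.2}$$

The rest of the paper concerns ordinary addition.

### 2.3 Sampling and Low-Rank Storage

Let $G$ be the set of matrix positions $U_{a+b,a}$ and $V_{a+b,b}$ for training pairs $(a,b)$. Each position in $G$ determines its pair. A set of positions is *$k$-sparse* if it splits into a set with at most $k$ positions per row and a set with at most $k$ per column.

**Lemma 2.2 (Regularity of the sample).** *With high probability, both of the following hold.*

*(S1) For every $\theta>0$ and every choice of at most $\theta n$ rows and $\theta n$ columns, the positions of $G$ in a chosen row or column form a $C(\theta r+\log n)$-sparse set. In particular, $G$ is $Cr$-sparse.*

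*(S2) Let $w=200\lceil\alpha^{-1}\log^2n\rceil+1$. Every contiguous $w\times w$ square of the table contains at least $\alpha w^2/2$ draws. Each of its rows, columns and antidiagonals contains at most $6\alpha w$ draws.*

*Proof.* See Appendix B.2.

**Lemma 2.3 (Low-rank storage).** *Let $H$ be $k$-sparse, with $k\ge1$. Let $B$ vanish off $H$ and have entries bounded in absolute value by $M\ge1$. There is a matrix $Z$ of rank at most $C_Mk\log^2n$ such that, entrywise, $|Z-B|\le1/n$ on $H$ and $|Z|\le1/8$ off $H$.*

*Proof.* See Appendix B.3.

## 3. Spectral Simplification: Tail Decay at Every Minimizer

The generalization bound in [1] becomes useful once the learned map has low effective dimension. We now prove that minimizers have this property. In this section, assume $\beta>\beta_L$ and (S1), and put

$$k=(nm)^{2/(L+1)}.$$

The condition $\beta>\beta_L$ says exactly that $k/r$ is polynomially small in $n$. It also forces $L\ge6$.

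### 3.1 Replacing a Matrix Without Losing Any Gap

**Lemma 3.1 (Replacement).** *For every matrix $T$ there is a matrix $T'$ whose gaps on training pairs are all at least those of $T$, and*

$$\Psi(T')\le C(\log n)^2\,k^{1-p}\bigl(\sqrt k\,\|T\|_F+\|T\|_*\bigr)^p .$$

*Here $\|T\|_*$ is the nuclear norm.*

**Proof idea.** A random projection approximates $T$ well outside a few heavy rows and columns. There we need to restore only the entries in $G$, since lowering any other entry cannot decrease a training gap. A small multiple of $R$ absorbs the remaining error. Appendix C.1 gives the details. ∎

### 3.2 The Tail Bound

**Theorem 3.2 (Geometric decay of the spectrum).** *Let $J=\lceil k\log^4n\rceil$. For every $\lambda>0$, every minimizer $A$ and every integer $t\ge0$,*

$$\sum_{i>tJ}s_i(A)^p\le2^{-t}\,\Psi(A).$$

**Proof idea.** A slowly decaying tail could be replaced by a cheaper matrix using Lemma 3.1, without raising the training loss. See Appendix C.2. ∎

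*Interpretation.* Up to a negligible error, a minimizer has rank $kn^{o(1)}$. It is then described by $kn^{1+o(1)}$ numbers, far fewer than the $m=rn$ examples.

## 4. Memorization Versus the Rule: Comparing Spectral Costs

The lower bound needs a cheap way to fit the sample and a proof that every accurate classifier costs more.

### 4.1 The Cost of Memorization

**Proposition 4.1 (A memorizing classifier).** *Let $\beta<2$. With high probability, some matrix $A_{\rm mem}$ has margin at least one on every training pair and satisfies*

$$\Psi(A_{\rm mem})^{1/p}\le\Lambda:=C(\log n)^L\bigl(nr^{(L-1)/2}+r^3\bigr).$$

*Proof.* See Appendix D.1.

### 4.2 Rigidity of Accurate Classifiers

**Theorem 4.2 (Rigidity).** *For every $\eta\in(0,1)$ there are $\delta,c_\eta>0$ such that the following hold for every $A$.*

*(i) If all but $\delta n^2$ pairs have margin at least one, then $\|A\|_F\ge c_\eta n^{3-\eta}$.*

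*(ii) Assume (S2). If every training pair has margin at least one, and all but $\delta n^2$ pairs have nonnegative margin, then $\|A\|_F\ge c_\eta\,n\,(r/\log^2n)^{2-\eta}$.*

**Proof idea.** The gap $\Gamma_{a+b+d}(A;a,b)$ behaves like the area of the triangle with vertices $(a,b)$, $(a+d,b)$ and $(a,b+d)$: it is additive under subdivision. Unit gaps at small scales therefore force nearly quadratic gaps at large scales. Self-correction keeps the effect of exceptional pairs from accumulating across scales. See Appendices D.2–D.4. ∎

*Interpretation.* The exceptional fraction has to be small. Write the inputs as two digits in base $\sqrt n$, and use the nearest-center rule on digit sums, keeping the central $\sqrt n$ values of the low digit sum. This gives unit margin on about three quarters of the table with norm only $O(n^2)$.

### 4.3 Test Loss at Small Norm

**Lemma 4.3 (Loss floor).** *For every $A$ and every integer $1\le W\le n/10$,*

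$$\mathcal L(A)\ge\tfrac1{10}\log W-1-100\,W^2\|A\|_F/n^3 .$$

*Proof.* See Appendix D.5.

## 5. From Spectral Cost to the Critical Depth

The memorization bound $nr^{(L-1)/2}$ reaches $n^3$ at $\beta=\beta_L$. The rank bound $k$ drops below $r$ at the same exponent, so the two arguments meet.

**Theorem 5.1 (Sample threshold at every depth).** *Fix $L\ge1$ and $\beta\in(1,2]$. There are $\kappa,\delta>0$ such that, with high probability, the following hold simultaneously for all the indicated $\lambda$ and all minimizers $A$ of $\mathcal E_\lambda$.*

*(a) If $\beta>\beta_L$ and $0<\lambda\le n^{-12/L}$, then*

$$\operatorname{err}(A)\le n^{-\kappa},\qquad \operatorname{prob}(A)\ge1-n^{-\kappa}.$$

*(b) If $\beta<\min\{2,\beta_L\}$ and $\lambda\ge\exp(-n^\kappa)$, then*

$$\operatorname{prob}(A)\le1-\delta,\qquad \mathcal L(A)\ge\delta\log n .$$

*(c) If $L\le4$, $\beta<2$ and $0<\lambda\le n^{-20}$, then $A$ classifies every training pair correctly and $\operatorname{err}(A)\ge\delta$.*

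*Proof.* See Appendix E.

*Interpretation.* The threshold exponent is $9/5$ at depth six, $5/3$ at depth seven and $3/2$ at depth nine. It tends to one as depth grows.

*Connection to grokking.* Take $\lambda=n^{-20}$, $m=\lfloor n^{1.9}\rfloor$ and a trajectory that converges to a minimizer. At depth six it ends with almost perfect test accuracy. At depth four it fits the data and closes its energy gap, yet retains a fixed test error. Completion of the representation clock thus yields generalization in one case and not in the other.

## 6. Conclusion and Discussion

The deep linear surrogate can learn an arithmetic rule through the spectral pressure proposed in [1]. For ordinary addition, learning from a polynomially small share of the table requires six layers, and the sample exponent is then $(L+3)/(L-1)$.

Three questions remain open here. The first is whether Theorem 5.1(c) extends to $L\ge5$ below the threshold. The second is what happens at depths up to five when a constant fraction of the table is observed. The third is when gradient descent reaches these minimizers.

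## Appendix A. Supplementary Summary Table

**Table S1.** Scope of Theorem 5.1.

| Depth | Sample exponent | Weight decay | Conclusion for every minimizer |
|---|---|---|---|
| $L\ge6$ | $\beta>\beta_L$ | $\lambda\le n^{-12/L}$ | $\operatorname{err}\to0$ and $\operatorname{prob}\to1$ |
| any | $\beta<\min\{2,\beta_L\}$ | $\lambda\ge e^{-n^\kappa}$ | $\operatorname{prob}\le1-\delta$ and $\mathcal L\ge\delta\log n$ |
| $L\le4$ | $\beta<2$ | $\lambda\le n^{-20}$ | no training error, but $\operatorname{err}\ge\delta$ |

## Appendix B. Preliminary Proofs

### B.1 Proof of Proposition 2.1

For every Latin square $S$ of order $n$,

$$\sum_{a,b}f_{S(a,b)}(a,b)=\sum_{c,a}U_{ca}+\sum_{c,b}V_{cb}=\frac1n\sum_{a,b,c}f_c(a,b). \tag{B.1}$$

Jensen's inequality gives $\ell\ge\log n+\frac1n\sum_cf_c-f_{\rm label}$. Averaging and using (B.1) proves the loss bound. It is attained by $A=0$.

Suppose a Latin square $S$ agrees with the modular table on every pair of nonpositive margin. If it differed anywhere, the left side of (B.1) would be strictly smaller for $S$ than for the table, which is impossible. These pairs therefore determine the table among Latin squares. Bean [11, Theorem B] proves that a partial Latin square with a unique completion has at least $\lfloor n^2/4\rfloor$ entries.

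For equality, keep the $n$ central rows of $R$ and read their indices modulo $n$. The errors are the pairs whose sum lies outside this window. With $i=\lfloor(n-1)/2\rfloor$ and $j=\lceil(n-1)/2\rceil$, there are $\binom{i+1}2+\binom{j+1}2=\lfloor n^2/4\rfloor$ of them. ∎

### B.2 Proof of Lemma 2.2

A binomial variable of mean $\mu$ is at least $t\ge6\mu$ with probability at most $2^{-t}$. It is at most $\mu/2$ with probability at most $e^{-\mu/8}$. These bounds and a union bound give (S2).

For a set $X$ of rows and a set $Y$ of columns, at most $|X||Y|$ pairs have a position in $X\times Y$. Each draw contributes at most two positions. There are at most $(2n)^{|X|+|Y|}$ choices of given sizes. So with high probability, for all $X$ and $Y$,

$$|G\cap(X\times Y)|\le12\alpha|X||Y|+12(|X|+|Y|)\log n .$$

Let $H$ be the set in (S1). Applying this bound to the chosen rows and to the chosen columns gives

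$$|H\cap(X\times Y)|\le24(\theta r+\log n)(|X|+|Y|).$$

Every submatrix thus has a row or column with at most $48(\theta r+\log n)$ positions of $H$. Delete such lines one at a time, assigning to each its remaining positions. This gives the required splitting. ∎

### B.3 Proof of Lemma 2.3

We use the inner-product form of the Johnson–Lindenstrauss lemma [16].

**(JL)** Given at most $4n$ vectors $x_c,y_j$ and $0<\epsilon\le1$, some matrix of rank at most $C\epsilon^{-2}\log n$ has each $(c,j)$ entry within $\epsilon\|x_c\|\|y_j\|$ of $\langle x_c,y_j\rangle$.

Put $\epsilon=1/(16M)$. Consider a matrix with entries bounded by $t$ and at most $k$ nonzero entries per row. Take its rows as the $x_c$ and coordinate vectors as the $y_j$. By (JL), it is entrywise within $\epsilon t/2$ of a matrix of rank $C_Mk\log n$. The same holds for columns. Hence any matrix supported on $H$ and bounded by $t$ has an $\epsilon t$-approximation of rank $C_Mk\log n$.

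Set $B_0=B$. Let $Z_i$ be such an approximation of $B_i$, and let $B_{i+1}$ be the restriction of $B_i-Z_i$ to $H$. Then $|B_i|\le M\epsilon^i$. The sum $Z$ of the first $C_M\log n$ matrices $Z_i$ is within $1/n$ of $B$ on $H$. Off $H$, it is bounded by $M\sum_{i\ge1}\epsilon^i\le1/8$. ∎

## Appendix C. Spectral-Tail Proofs

### C.1 Proof of Lemma 3.1

Let $N=\|T\|_*$. The singular-value decomposition gives $T_{cj}=\langle x_c,y_j\rangle$, where the norms $\xi_c=\|x_c\|$ and $\zeta_j=\|y_j\|$ satisfy $\sum\xi_c^2=\sum\zeta_j^2=N$. By (JL), there is $T_1$ of rank at most $Ck\log n$ with

$$(T-T_1)_{cj}=k^{-1/2}\xi_c\zeta_jE_{cj},\qquad |E_{cj}|\le1 .$$

Put $\theta=k/r\le1$. Call a row heavy if $\xi_c^2>N/(\theta n)$, and define heavy columns in the same way. There are at most $\theta n$ of each. By (S1), the set $H$ of positions of $G$ in a heavy row or column is $Ck$-sparse.

Apply Lemma 2.3 to the values $E_{cj}+2$ on $H$, obtaining $Z$. Define

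$$(T_2)_{cj}=k^{-1/2}\xi_c\zeta_j(Z_{cj}-2),\qquad D=T_1+T_2-T,\qquad \tau=\frac{4N}{\theta n\sqrt k}.$$

Then $D_{cj}=k^{-1/2}\xi_c\zeta_j(Z_{cj}-2-E_{cj})$, which gives three bounds.

- On $H$, we have $|D_{cj}|\le N/(n\sqrt k)\le\tau$.
- Off $H$, we have $-4k^{-1/2}\xi_c\zeta_j\le D_{cj}\le0$.
- On $G\setminus H$, neither the row nor the column is heavy, so $D_{cj}\ge-\tau$.

Thus $D\le\tau$ everywhere and $D\ge-\tau$ on $G$. Every gap of $D$ on a training pair is at least $-4\tau$. By (2.2), the matrix $T'=T_1+T_2+4\tau R$ has the required gaps.

The matrix $T_1+T_2$ has rank at most $Ck\log^2n$ and Frobenius norm at most $\|T\|_F+4N/\sqrt k$. By (2.1), its penalty obeys the stated bound. Finally,

$$\tau n^3=4N\,nm\,k^{-3/2}=4Nk^{L/2-1},$$

so $\Psi(4\tau R)\le Ck^{1-p}N^p$. Subadditivity finishes the proof. ∎

### C.2 Proof of Theorem 3.2

Put $\phi_j=\sum_{i>j}s_i(A)^p$. Let $T$ be the part of the singular-value decomposition of $A$ beyond index $j+J$. Its singular values are at most $\sigma=(\phi_j/J)^{1/p}$. Therefore

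$$\|T\|_*\le\sigma^{1-p}\phi_j=J\sigma,\qquad \|T\|_F^2\le\sigma^{2-p}\phi_j=J\sigma^2 .$$

Take $T'$ from Lemma 3.1. Gaps are linear in the matrix, so $A-T+T'$ has no larger training loss than $A$. Minimality and subadditivity give

$$\Psi(A-T)+\Psi(T)=\Psi(A)\le\Psi(A-T)+\Psi(T').$$

Since $k\le J$, it follows that

$$\phi_{j+J}=\Psi(T)\le C(\log n)^2k^{1-p}(J\sigma)^p=C(\log n)^2(k/J)^{1-p}\phi_j .$$

As $p\le1/3$, the coefficient is at most $C(\log n)^{-2/3}\le1/2$. Iterating proves the theorem. ∎

## Appendix D. Memorization and Rigidity Proofs

### D.1 Proof of Proposition 4.1

Put $W=\alpha^{-3/2}$. A *corner* is a set $\{(a,b),(a+d,b),(a,b+d)\}$ with $0<|d|\le W$. One pair lies in at most $6W$ corners, and two pairs lie together in at most two. A *training corner* consists of three training pairs. Join two training pairs if they share a training corner.

We first bound the components. Fix an integer $t>4/(2-\beta)$. In a component with more than $2t$ pairs, we can start at one pair and add $t$ corners in turn, each meeting and enlarging the current set. A step adds two pairs in at most $C_tW$ ways, or one pair in at most $C_t$ ways. Any $j$ specified distinct pairs are all drawn with probability at most $\alpha^j$. Such a component therefore exists with probability at most

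$$n^2\bigl(C_t(W\alpha^2+\alpha)\bigr)^t=O(n^2\alpha^{t/2})=o(1).$$

Assume there is none. For each training corner, impose the inequality $\Gamma_{a+b+d}(z;a,b)\ge1$ on unknown entries $z$ indexed by $G$. This system splits over the components, and $R$ satisfies it. Each component gives a feasible system in at most $4t$ variables with coefficients in $\{0,\pm1\}$. Only finitely many such systems exist, so there is a solution with $|z|\le C_0$, where $C_0$ depends only on $t$.

Let $B=z+3C_0+1$ on $G$ and $B=0$ elsewhere. Consider a training pair $(a,b)$ and a class $c=a+b+d$ with $d\ne0$.

- If at most one of the positions $U_{ca},V_{cb}$ is in $G$, the gap is at least $2(2C_0+1)-(4C_0+1)=1$.
- If both are in $G$ and $|d|\le W$, they come from a training corner, so the gap is at least one.
- If both are in $G$ and $|d|>W$, the gap is at least $-4C_0$.

Hence $B+(4C_0+1)\alpha^3R$ has training margin at least one.

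By (S1) and Lemma 2.3, $B$ is entrywise within $1/8$ of a matrix $Z$ with rank at most $Cr\log^2n$ and $\|Z\|_F\le Cn$. This replacement changes each gap by at most $1/2$. Take

$$A_{\rm mem}=2Z+2(4C_0+1)\alpha^3R.$$

Equations (2.1) and (2.2), with $\alpha n=r$, give the bound. ∎

### D.2 Self-Correction

In Appendices D.2–D.4, intervals consist of integers. Constants are absolute unless marked otherwise.

Let $\mathcal X$ be a set of pairs outside which all margins are nonnegative. Define

$$F(x,y,z)=\Gamma_{-z}(A;x,y).$$

Call $(x,y)$ the *pair* of this triple and $x+y+z$ its *level*. We use three properties.

- $F$ is a sum of functions of two coordinates each.
- $F$ vanishes at level zero.
- $F\ge0$ when the pair is outside $\mathcal X$.

These properties survive translation by a triple of level zero.

For a pair $P=(a,b)$ and an integer $\rho\ge1$, put $w=2\rho+1$. The *cube* of $(P,\rho)$ is $(a,b,-a-b)+[-3\rho,3\rho]^3$. We consider only cubes inside the domain of $F$. Define

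$$Q(P,\rho)=\min\{t\ge0:\ F>t\text{ on at most }w^3/38\text{ triples of the cube}\},$$

$$e(P,\rho)=w^{-2}\,\bigl|\mathcal X\cap(P+[-3\rho,3\rho]^2)\bigr| .$$

If $Q>0$, then $F\ge Q$ on more than $w^3/38$ triples of the cube.

**Lemma D.1.** *Translate the center of the cube to the origin, and write $Q,e$ for the quantities above. Let $T=(x,y,z)$ be a random triple in $[-\rho,\rho]^3$, and let $D\ge1$.*

*(i) If every two coordinates of $T$ have joint point masses at most $D/w^2$, then $\mathbb P(F(T)>19Q)\le78De$.*

*(ii) Suppose $z$ is uniform and independent of $(x,y)$, and each of $x$, $y$, $x+y$ has point masses at most $D/w$. Then $\mathbb P(F(T)>19Q)\le\frac12+39De$.*

*Proof.* For any auxiliary triple $T'=(x',y',z')$, the first property gives

$$\begin{aligned}&F(x,y,z)+F(x,y',z')+F(x',y,z')+F(x',y',z)\\&\qquad=F(x',y,z)+F(x,y',z)+F(x,y,z')+F(x',y',z').\end{aligned}$$

Call the four triples on the right the *children*, and call $(x,y')$, $(x',y)$, $(x',y')$ the *side pairs*. If no side pair is in $\mathcal X$, then $F(x,y,z)$ is at most the sum of $F$ over the children.

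We expand in three stages. A *fresh* variable is an independent uniform element of $[-\rho,\rho]$.

1. Expand $T$ with $T'$ entirely fresh. The child $T'$ is a leaf. Each of the other three children has one fresh coordinate.
2. Take a triple with one fresh coordinate and two old coordinates $u,v$. Let $T'$ have $-u-v$ in the place of the fresh coordinate, and new fresh variables elsewhere. One child has level zero. Each of the other three has two fresh coordinates and one coordinate $\sigma\in\{u,v,-u-v\}$.
3. Expand $(\sigma,Y,Z)$ with $T'=(X,-\sigma-Z,-\sigma-Y)$, where $X$ is fresh. Treat the other placements of $\sigma$ symmetrically. Two children have level zero. The other two, $(X,Y,Z)$ and $T'$, are leaves.

In case (ii), begin at stage 2 and regard $z$ as fresh.

There are at most 13 expansions, 39 side pairs and 19 leaves. All triples stay in the cube. Each $\sigma$ has point masses at most $D/w$.

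Each side pair has one of three forms. It is a translate by old variables of two signed fresh variables, or an injective function of one $\sigma$ and one fresh variable, or, in case (i) only, an injective function of two coordinates of $T$. Its point masses are thus at most $D/w^2$. Some side pair is in $\mathcal X$ with probability at most $39De$.

Condition on $T$ in case (i), and on $(x,y)$ in case (ii). Each leaf is then uniform on $w^3$ triples of the cube. So with conditional probability at least $1/2$, all leaves have $F\le Q$. If also no side pair is in $\mathcal X$, then $F(T)\le19Q$. This proves (ii).

In case (i), every value of $T$ with $F(T)>19Q$ must produce a side pair in $\mathcal X$ with conditional probability at least $1/2$. This proves (i). ∎

### D.3 Passing to the Next Scale

**Lemma D.2.** *There is an absolute constant $c_*\in(0,1)$ with the following property. Let $K\ge1000$ and $s\ge20$ be integers. If $e(P,100Ks)\le c_*K^{-2}$, then*

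$$Q(P,100Ks)\ge c_*\sum_{v\in[0,K-1]^2}Q(P+sv,100s).$$

*Proof.* Translate the center of the large cube to the origin. Put $\rho=100s$, $w=2\rho+1$ and $Q_v=Q(P+sv,\rho)$. The small cubes lie in $[-3Ks,3Ks]^3$, and each triple belongs to at most $601^2$ of them. Discard the indices $v$ with $Q_v=0$.

In cube $v$, *mark* the triples with $F\ge Q_v$ whose level has absolute value at least $\rho/2000$. The level condition excludes at most $(\rho/1000+1)(6\rho+1)^2\le w^3/140$ triples. So at least $w^3/60$ triples are marked. All levels in a small cube have absolute value at most $9\rho$.

Choose an integer $d$ uniformly in $[\rho/2000,9\rho]$, and put $M=\lceil50Ks/d\rceil$. Then $50Ks\le Md\le51Ks$ and $M\le1020K$. Independently choose $x,y$ uniformly in $(10Ks,20Ks]$. Put $z=Md-x-y$, which lies in $[10Ks,31Ks]$.

The *tiles* are the $M^2$ triples $(x-id,y-jd,z-ld)$ with either

$$i,j,l\ge0,\ \ i+j+l=M-1,\qquad\text{or}\qquad i,j,l\ge1,\ \ i+j+l=M+1 .$$

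We claim that

$$F(x,y,z)=\sum_{\text{tiles}}F. \tag{D.1}$$

Give each level-zero triple with $i,j,l\ge0$ and $i+j+l=M$ a weight equal to its number of positive indices minus one. Its first two coordinates occur in $\mathbf 1_{l\ge1}+\mathbf 1_{i,j\ge1}$ tiles. This count equals the weight, except at $i=j=0$, where it is larger by one. Thus, for a function of the first two coordinates, the sum over tiles equals its value at $(x,y,z)$ plus the weighted sum over level-zero triples. By symmetry and linearity the same holds for $F$. Since $F$ vanishes at level zero, (D.1) follows.

A marked triple $(x_0,y_0,z_0)$ of level $\pm d_0$ is a tile whenever $d=d_0$ and $(x,y)\equiv(x_0,y_0)\pmod{d_0}$. Indeed, the indices $i,j,l$ are then positive integers with sum $M\mp1$. This event has probability at least $(9\rho)^{-1}(18\rho)^{-2}$.

Let $N_v$ count the marked triples of cube $v$ that are tiles. Then $\mathbb EN_v\ge c_1$ for an absolute $c_1>0$. Also $N_v\le(6\rho/d+1)^3\le C$.

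Let $\mathcal B$ be the event that some tile has its pair in $\mathcal X$, or that $F(x,y,z)>19Q(P,100Ks)$. All tiles lie in the large cube. Given $d$, the pair of each tile has point masses at most $(10Ks)^{-2}$, as do any two of $x,y,z$. A union bound and Lemma D.1(i) give

$$\mathbb P(\mathcal B)\le CK^2e(P,100Ks)\le Cc_* .$$

For small enough $c_*$, we get $\mathbb E[N_v\mathbf 1_{\mathcal B^c}]\ge c_1/2$ for every $v$.

Outside $\mathcal B$, every term in (D.1) is nonnegative, so

$$19\,Q(P,100Ks)\ge601^{-2}\sum_vN_vQ_v .$$

Multiply by $\mathbf 1_{\mathcal B^c}$, take expectations, and decrease $c_*$ if necessary. ∎

### D.4 Proof of Theorem 4.2

Choose $K\ge1000$ with $c_*K^\eta\ge1$. In case (i), let $\mathcal X$ be the pairs of margin less than one, and put $s_0=20$. In case (ii), let $\mathcal X$ be the pairs of negative margin, and put $s_0=\lceil\alpha^{-1}\log^2n\rceil$.

Put $s_j=K^js_0$, and let $t$ be maximal with $s_t\le n/2000$. Take a box of side $s_t$ with lower corner $(\lfloor n/2\rfloor,\lfloor n/2\rfloor)$. Divide it repeatedly into $K^2$ equal boxes, down to side $s_0$. To a box with lower corner $P$ and side $s$, attach $Q(P,100s)$ and $e(P,100s)$. All the corresponding cubes lie in the domain of $F$. Call the box *bad* if $e>c_*K^{-2}$.

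*Few boxes are lost.* A bad box lies in the square $P+[-300s,300s]^2$, where $\mathcal X$ has density above $c_*K^{-2}/9$. Select disjoint such squares greedily, largest first. Their threefold enlargements cover all bad boxes. So the bad boxes cover at most $81K^2|\mathcal X|/c_*$ pairs.

Since $s_t>n/(2000K)$, this is at most $s_t^2/2$ once $\delta$ is small in terms of $K$. At least half of the $K^{2t}$ smallest boxes then lie in no bad box.

*The smallest scale.* A smallest box that is not bad has $Q\ge1/19$. In case (i), most triples of its cube have nonzero level and pair outside $\mathcal X$. These have $F\ge1$, so $Q\ge1$.

In case (ii), translate to the origin and put $\rho=100s_0$. Choose $(x,y)$ uniformly among the draws in $[-\rho,\rho]^2$, and choose $z$ fresh. By (S2), Lemma D.1(ii) applies with $D=12$, so $\mathbb P(F>19Q)<0.51$. The training margin gives $\mathbb P(F\ge1)\ge1-1/w$. Hence $19Q\ge1$.

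*The largest scale.* By Lemma D.2 and induction, a box of side $s_j$ has $Q$ at least $c_*^j/19$ times the number of its smallest boxes that lie in no bad box. The largest box therefore satisfies

$$Q\ge\tfrac1{38}(c_*K^2)^t\ge\tfrac1{38}K^{(2-\eta)t}\ge c_\eta(n/s_0)^{2-\eta}.$$

Each value of $F$ is a signed sum of four entries of $A$. Each entry occurs for $O(w)$ triples of the largest cube, where now $w=200s_t+1\ge n/(10K)$. Thus

$$Q^2w^3/38\le\sum_{\text{cube}}F^2\le Cw\|A\|_F^2 .$$

After decreasing $c_\eta$, we obtain $\|A\|_F\ge c_\eta n(n/s_0)^{2-\eta}$. The two choices of $s_0$ give (i) and (ii). ∎

### D.5 Proof of Lemma 4.3

Let $h(a,b)=f_{a+b}(a,b)$, so that $\sum|h|\le2n\|A\|_F$. Direct expansion gives

$$\Gamma_{a+b+d}(A;a,b)+\Gamma_{a+b+d}(A;a+d,b+d)=h(a,b)+h(a+d,b+d)-h(a+d,b)-h(a,b+d).$$

Take a $(10/n)$-Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes outside $[0.1n,0.8n]$ and equals one on $[0.2n,0.7n]$. Multiply the identity by $\chi(a)\chi(b)$ and sum over pairs. The right side becomes

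$$\sum_{a,b}h(a,b)\bigl(\chi(a)-\chi(a-d)\bigr)\bigl(\chi(b)-\chi(b-d)\bigr)\le200\,d^2\|A\|_F/n .$$

For each pair and each $1\le d\le W$, set $\omega_{a+b+d}=\chi(a)\chi(b)$ and $\omega_{a+b-d}=\chi(a-d)\chi(b-d)$. Set all other weights to zero. Summing over $d$ gives

$$\sum_{a,b,c}\omega_c\Gamma_c\le200\,W^3\|A\|_F/n .$$

The total weight $\Omega=\sum_c\omega_c$ at a pair is at most $2W$. Equality holds on $[0.3n,0.7n]^2$. Since $0\le\omega_c\le1$, Jensen's inequality gives

$$2W\ell\ge\Omega\ell\ge\Omega\log\Omega-\sum_c\omega_c\Gamma_c .$$

Sum over pairs, use $\Omega\log\Omega\ge-1$ outside the central square, and divide by $2Wn^2$. ∎

## Appendix E. Threshold Proofs

We work on the events of Lemma 2.2 and, when $\beta<2$, of Proposition 4.1.

### E.1 Proof of Theorem 5.1(a)

Put $\gamma=\log(1/\lambda)\ge(12/L)\log n$, so that $n^{3p}\le e^{\gamma/2}$. By (2.2), $\widehat{\mathcal L}(\gamma R)\le3e^{-\gamma}$. Write $\bar A=A/\gamma$. Comparing the energies of $A$ and $\gamma R$ gives

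$$\Psi(\bar A)\le Cn^{3p},\qquad \widehat{\mathcal L}(A)\le C\gamma^pe^{-\gamma/2}. \tag{E.1}$$

Apply Theorem 3.2 with $t=\lceil C\log n\rceil$. Then $\bar A$ is entrywise within $1/128$ of a singular-value truncation of rank at most $Ck\log^5n$. The two balanced factors of this truncation have entries bounded by $Cn^{3/2}$. Round them to multiples of $n^{-4}$. It follows that $\bar A$ is entrywise within $1/64$ of some $B$ in a deterministic family $\mathcal F$ with

$$\log|\mathcal F|\le Cnk\log^6n .$$

Define the soft margin

$$\mu_\gamma(B;a,b)=-\frac1\gamma\log\sum_{c\ne a+b}e^{-\gamma\Gamma_c(B;a,b)} .$$

The soft margins of $B$ and $\bar A$ differ by at most $1/16$. Hence, as sets of pairs,

$$\{\mu_\gamma(\bar A)<\tfrac18\}\subset\{\mu_\gamma(B)<\tfrac3{16}\}\subset\{\mu_\gamma(\bar A)<\tfrac14\}. \tag{E.2}$$

We have $\ell(A)=\log(1+e^{-\gamma\mu_\gamma(\bar A)})$. By (E.1), the last set in (E.2) has empirical frequency at most $C\gamma^pe^{-\gamma/4}\le n^{-2/L}$.

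For fixed $B$, the soft margin is nondecreasing in $\gamma$. As $B$ and $\gamma$ vary, the middle set in (E.2) therefore takes at most $(n^2+1)|\mathcal F|$ values. By Hoeffding's inequality and a union bound, with high probability all these sets have empirical and true frequencies within $C(\log n)^3\sqrt{k/r}$. This quantity is polynomially small.

The first set in (E.2) thus has polynomially small probability. Outside it,

$$\sum_{c\ne a+b}e^{-\Gamma_c(A;a,b)}\le e^{-\gamma/8}\le n^{-1/L}.$$

This proves both claims. ∎

### E.2 Proof of Theorem 5.1(b)

Since $\beta<\min\{2,\beta_L\}$, we can choose $\kappa\in(0,1)$ with $\Lambda\le n^{3-4\kappa}$. Put $\gamma=\log(2n)+\max\{0,\log(1/\lambda)\}$. Then $\widehat{\mathcal L}(\gamma A_{\rm mem})\le2ne^{-\gamma}\le\lambda$. Minimality and (2.1) give, for every $\lambda>0$,

$$\mathcal E_\lambda(A)\le\lambda\bigl(1+(\gamma\Lambda)^p\bigr),\qquad \|A\|_F\le C\gamma\Lambda. \tag{E.3}$$

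For $\lambda\ge e^{-n^\kappa}$, this yields $\|A\|_F\le Cn^{3-3\kappa}$. Lemma 4.3 with $W=\lfloor n^\kappa\rfloor$ gives $\mathcal L(A)\ge(\kappa/20)\log n$.

By Theorem 4.2(i) with $\eta=\kappa$, a fixed positive fraction of pairs have margin less than one. On each of them, the correct class has probability at most $1/(1+e^{-1})<3/4$. Hence $\operatorname{prob}(A)$ is bounded away from one. ∎

### E.3 Proof of Theorem 5.1(c)

Here $\beta<2<\beta_L$, so (E.3) holds with $\gamma=\log(2n/\lambda)\ge21\log n$ and $\Lambda\le n^3$. The loss of each training pair is at most

$$m\,\mathcal E_\lambda(A)\le4n^9\gamma^2e^{-\gamma}\le\tfrac12e^{-\gamma/2}.$$

Every training margin is therefore at least $\gamma/2$. The matrix $B=2A/\gamma$ has training margin at least one. Since $L\le4$,

$$\|B\|_F\le C\Lambda\le n^{o(1)}\bigl(nr^{3/2}+r^3\bigr).$$

Choose $0<\eta<1/2$ with $(1+\eta)(\beta-1)<1$. The right side is then polynomially smaller than $nr^{2-\eta}$. By Theorem 4.2(ii), $B$ has negative margin on a fixed positive fraction of pairs. The same is true of $A$. ∎
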